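# A Sharp Threshold for Minimizing and Learning DNF Expressions with Constant Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given the truth table of a function with an $s$-term DNF formula, the greedy algorithm finds a DNF formula with at most $\lceil s\ln(1/\varepsilon)\rceil$ terms that is wrong on at most an $\varepsilon$ fraction of the inputs. We show that the factor $L=\ln(1/\varepsilon)$ is optimal, including its leading constant, unless P = NP. There is an absolute $c>0$ such that, for every sufficiently small constant $\varepsilon>0$, it is NP-hard to reach error $\varepsilon$ with $(L-L^{1-c})s$ terms, even when errors in both directions are allowed.

For the same $\varepsilon$, it follows that unless NP = RP, $s$-term DNF formulas cannot be learnt in polynomial time to error $\varepsilon$ by DNF formulas with $(L-L^{1-c})s$ terms. This holds under the uniform distribution, without noise, and with membership queries.

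## 1 Introduction

The problem TT-MINDNF asks for a DNF formula with the fewest terms that computes a function $f:\{0,1\}^d\to\{0,1\}$ given by its truth table. Masek [Mas79] proved it NP-hard, and the greedy algorithm approximates it within $O(d)$. Hardness within $d^\gamma$, for some $\gamma>0$, was shown by Feldman [Fel06] and, under a stronger assumption, by Allender *et al.* [AHM+06]. Khot and Saket [KS08] raised the factor to $d^{1-\delta}$ for every $\delta>0$, assuming that NP has no quasi-polynomial time algorithms. These results concern formulas that are correct on every input. They apply to learning under the uniform distribution with membership queries, as Feldman observed, but only at an error that vanishes with the size of the instance.

Khot and Saket also addressed constant error. They proved that it is NP-hard to weakly learn a two-term DNF by a DNF with any constant number of terms, and Ghoshal and Saket [GS21] extended this to functions of constantly many halfspaces. Here the reduction chooses the distribution and the learner has no queries. Khot and Saket asked whether weak learning stays hard when queries are available. Koch, Strassle and Tan [KST23] give lower bounds, under the randomized exponential time hypothesis, even when the target is given explicitly. Their bounds for DNF learning use a specially chosen distribution and inverse polynomial error.

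On the algorithmic side, DNF formulas are learnable under the uniform distribution in quasi-polynomial time by greedy covering [Ver90]. With queries they are learnable in polynomial time, by hypotheses that are not DNF formulas [Jac97].

In this paper we determine how far the two kinds of hardness in [KS08] can be combined. The algorithm sees the whole truth table, as in their first theorem, and may be wrong on a constant fraction $\varepsilon$ of it, as in their second. Weak learning is then easy, and the greedy algorithm loses only a factor $\ln(1/\varepsilon)$ in size. We prove that a loss of $(1-o(1))\ln(1/\varepsilon)$ is necessary unless P = NP, where $o(1)$ tends to zero with the constant $\varepsilon$.

The corresponding threshold for arbitrary set systems comes from Feige's work [Fei98]. Two obstacles separate it from our setting. First, the points that carry the hardness in the DNF reductions encode the edges of a sparse constraint system. They form a vanishing fraction of the cube, so an approximating formula can ignore them. Second, an approximating formula may use terms that are not implicants, and this can save a great deal. For example, parity has approximating DNF formulas exponentially smaller than its exact one [BT13]. To obtain the leading constant we must overcome both obstacles while losing only a factor $\varepsilon^{o(1)}$ in measure and $1+o(1)$ in size.

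## 2 Overview of Our Reductions

The *error* of a formula is the fraction of inputs on which it differs from $f$.

### 2.1 Minimizing DNF formulas with constant error

**Theorem 1** *There are absolute constants $c,\varepsilon_0,C>0$ with the following property. Fix $0<\varepsilon<\varepsilon_0$, and let $L=\ln(1/\varepsilon)$ and $\lambda=L-L^{1-c}$. Given the truth table of $f:\{0,1\}^d\to\{0,1\}$ and an integer $s$ with $d\le C\log s$, it is NP-hard to distinguish between the following cases.*

*YES Case. $f$ has a DNF formula with at most $s$ terms.*

*NO Case. Every DNF formula with at most $\lambda s$ terms has error greater than $\varepsilon$.*

The matching upper bound is standard.

**Proposition 2** *If $f$ has an $s$-term DNF formula, then a DNF formula with at most $\lceil s\ln(1/\varepsilon)\rceil$ terms and error at most $\varepsilon$ can be computed from its truth table in polynomial time.*

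**Proof:** List the implicants of $f$ among the $3^d$ terms, and repeatedly take one that covers the most uncovered points. Each step covers at least a $1/s$ fraction of what remains of $f^{-1}(1)$. ∎

**Overview of Reduction:** There are three stages.

The first is a projection game in which a random question is a uniformly random string and each vertex is a subcube. This removes the loss of measure caused by sparse constraint systems.

The second stage turns the game into a covering problem. As in the partition systems of [LY94, Fei98], several provers must cooperate to cover a set of points efficiently. Each prover reads a hash of its label from its own table, and only points whose tables are mutually consistent need to be covered. Consistency is expensive in measure, so we can afford only a small gadget. We arrange copies of it in a tree and let all copies on one level use the same tables. The cost in the exponent of the measure then adds over the levels, while the gain multiplies. Precisely, let $R$ be the fraction left uncovered once the tables are fixed. In the NO case, each level lets us pass from a bound on $\mathrm E[1-R^\theta]/\theta$ to almost the same bound with $\theta$ halved. As $\theta\to0$ this quantity tends to $\mathrm E[\ln(1/R)]$, which gives the leading constant 1.

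The third stage produces a total function. We attach to each permitted term several *masks*, which are long conjunctions over new variables. After very wide terms are discarded, a term of a small formula has room for the masks of only one permitted term. If it covers a typical point outside that permitted term, flipping a few variables that it does not mention produces an error.

### 2.2 Learning with membership queries

**Corollary 3** *Let $\varepsilon$ and $\lambda$ be as in Theorem 1. Unless NP = RP, no $\mathrm{poly}(d,s)$ time algorithm with membership queries learns $s$-term DNF formulas to error $\varepsilon$ under the uniform distribution by DNF formulas with at most $\lambda s$ terms. This holds even when $d\le C\log s$.*

**Proof:** Run the learner on an instance of Theorem 1 for its allotted time, answering queries from the truth table. Accept if its output has at most $\lambda s$ terms and error at most $\varepsilon$. Both conditions can be checked exactly, so NO instances are never accepted. ∎

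When $d\le C\log s$ the learner can query the entire truth table. In this range, Proposition 2 therefore matches Corollary 3 up to the lower order term.

**Organization of the paper.** Section 3 states the three stages and derives Theorem 1 from them. Sections 4 and 5 contain the second and third stages. The game is constructed in Appendix A.

## 3 Preliminaries

Measures on cubes are uniform, and $\log$ has base 2. We identify a term with the subcube that satisfies it. When $m$ is a power of two we identify $[m]$ with $\{0,1\}^{\log m}$. For a partition $\mathcal P$, we write $\mathcal P(x)$ for the cell containing $x$.

**Definition 1** *An instance of* SUBCUBE-GAME *consists of cubes $\Omega$ and $\Xi$, a partition $U$ of $\Omega\times\Xi$ into subcubes of equal size, label sets $\Sigma$ and $\Gamma$, and a map $\pi_{\omega,\xi}:\Sigma\to\Gamma$ for every $(\omega,\xi)$. The cells of $U$ are called vertices, and $u(\omega,\xi)$ is the vertex containing $(\omega,\xi)$.*

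For $p:U\times\Sigma\to\mathbb R_{\ge0}$, put
$$|p|(u)=\sum_a p(u,a),\qquad (Gp)(\omega,b)=\mathrm E_\xi\sum_{a:\,\pi_{\omega,\xi}(a)=b}p(u(\omega,\xi),a).$$
Functions on $\Omega\times\Gamma$ have the inner product $\langle F,F'\rangle=\mathrm E_\omega\sum_bF(\omega,b)F'(\omega,b)$. The next theorem is proved in Appendix A. Its form of soundness is due to Dinur and Steurer [DS14a].

**Theorem 4** *For every constant $0<\zeta\le1/2$ there is a polynomial time reduction from* 3SAT *formulas of size $n$ to* SUBCUBE-GAME. *The cubes have dimension $O(\log n)$, and $|\Sigma|,|\Gamma|\le\zeta^{-O(1)}$ with an absolute exponent.*

*YES Case. If the formula is satisfiable, there are $a^*:U\to\Sigma$ and $b^*:\Omega\to\Gamma$ with $\pi_{\omega,\xi}(a^*(u(\omega,\xi)))=b^*(\omega)$ for all $\omega,\xi$.*

*NO Case. Otherwise, $\|Gp\|^2\le\zeta\,\mathrm E_u[|p|(u)^2]$ for every $p\ge0$.*

As in [Fel06, KS08], an instance of PHC-COVER is a set $\mathcal S\subseteq\{0,1\}^D$ together with a set $\mathcal T$ of terms with which to cover it. We need the terms to have a particular kind of description.

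**Definition 2** *An instance of* PHC-COVER *is $Q$-indexed if it comes with partitions $\mathcal P_1,\dots,\mathcal P_Q$ of $\{0,1\}^D$, an integer $1\le r<Q$, and an $r$-element set $J(T)\subset[Q]$ for each $T\in\mathcal T$, such that:*

1. *For each $j\in J(T)$, the term $T$ lies inside one cell $\mathcal P_j(T)$ of $\mathcal P_j$.*
2. *The set $J(T)$ and these $r$ cells determine $T$.*

The following two theorems are proved in Sections 4 and 5 respectively.

**Theorem 5** *There is an absolute $0<c\le1/8$ such that the following holds for every sufficiently large constant $L$, with $\lambda=L-L^{1-c}$. There is a polynomial time reduction from* 3SAT *formulas of size $n$ to $Q$-indexed instances with $D=O(\log n)$ and $Q\le L^{2/3}$, together with an integer $1\le s_0\le|\mathcal T|$.*

*YES Case. If the formula is satisfiable, some $s_0$ terms of $\mathcal T$ cover $\mathcal S$.*

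*NO Case. Otherwise, every set of at most $(\lambda+2)s_0$ terms of $\mathcal T$ misses a subset of $\mathcal S$ of measure at least $\exp(-L+L^{1-c}/2)$ in $\{0,1\}^D$.*

**Theorem 6** *There is an absolute $C$ such that the following holds for all constants $Q$, $\lambda\ge1$ and $\eta\in(0,1]$. A $Q$-indexed instance and an integer $1\le s_0\le|\mathcal T|$ can be transformed in time $2^{O(D)}$ into the truth table of a function $f$ on $d$ variables and an integer $s$, with $d\le C\log s$.*

*YES Case. If $s_0$ terms of $\mathcal T$ cover $\mathcal S$, then $f$ has a DNF formula with at most $s$ terms.*

*NO Case. If every set of at most $(\lambda+2)s_0$ terms of $\mathcal T$ misses a subset of $\mathcal S$ of measure at least $\eta$, then every DNF formula with at most $\lambda s$ terms has error greater than $\eta\,Q^{-CQ}/(\lambda+2)$.*

Theorem 1 follows by composing these reductions, because for large $L$,
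$$CQ\ln Q+\ln(\lambda+2)=O(L^{2/3}\log L)\le L^{1-c}/2 .$$

## 4 Reduction from SUBCUBE-GAME to PHC-COVER

Let $m\ge2$ be a power of two and let $\ell$ be an integer, the *depth*. Both are constants that we fix at the end of the section. Take the game of Theorem 4 with $\zeta=m^{-3}$.

**Seed Variables:** A *seed* is a tuple $(\omega,\xi_1,\dots,\xi_m,h,h_1,\dots,h_m)$. Here $\omega\in\Omega$ and $\xi_i\in\Xi$, and the functions $h:\Gamma\to[m]$ and $h_i:\Sigma\to[m]$ are written out as tables. Put $u_i=u(\omega,\xi_i)$ and $\pi_i=\pi_{\omega,\xi_i}$. The seed is *valid* if $h_i=h\circ\pi_i$ for every $i$.

A random seed is valid with probability $m^{-m|\Sigma|}$. In a random valid seed, $\omega,\xi_1,\dots,\xi_m,h$ are independent and uniform. The instance has variables for $\ell$ seeds.

**Pointer Variables:** A *step* is a tuple $e=(i,u,a,\tau)\in[m]\times U\times\Sigma\times[m]$, and its *shape* is $\bar e=(i,a,\tau)$. For every sequence $\sigma$ of fewer than $\ell$ shapes, and every $\tau\in[m]$, there is a pointer $z[\sigma;\tau]\in[m]$. The number of pointers is constant, so $D=O(\log n)$.

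**Terms:** There is one term for each sequence $(e_1,\dots,e_\ell)$ of steps. It is a conjunction of $\ell$ conditions. If $e_j=(i,u,a,\tau)$, the $j$th condition refers to the $j$th seed and says
$$(\omega,\xi_i)\in u,\qquad h_i(a)=\tau,\qquad z[\bar e_1,\dots,\bar e_{j-1};\tau]=i .$$
This is a conjunction of literals because $u$ is a subcube.

**Points:** The set $\mathcal S$ consists of all points whose $\ell$ seeds are valid. Let $s_0=(m^2|U|)^\ell$.

For each $j\in[\ell]$ and each shape $(i,a,\tau)$, take a copy of the partition of $\{0,1\}^D$ according to the vertex $u_i$ of the $j$th seed. Give the term $(e_1,\dots,e_\ell)$ the index set $\{(j,\bar e_j):j\in[\ell]\}$. This makes the instance $Q$-indexed, with $r=\ell$ and $Q=\ell m^2|\Sigma|$.

### 4.1 Analysis

For $\mathcal T'\subseteq\mathcal T$, let $R(\mathcal T')$ be the probability, over the pointers, that no term of $\mathcal T'$ is satisfied. It is a function of the seeds. At depth 0 the only term is the empty one, and $R$ is 0 if it is chosen and 1 otherwise.

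For a step $e$, let $\mathcal T'_e$ be the set of sequences $(e_2,\dots,e_\ell)$ with $(e,e_2,\dots,e_\ell)\in\mathcal T'$. We regard it as a set of terms of depth $\ell-1$ on the last $\ell-1$ seeds. With $u_i$ and $h_i$ taken from the first seed,
$$R(\mathcal T')=\prod_{\tau\in[m]}\ \frac1m\sum_{i\in[m]}\ \prod_{a:\,h_i(a)=\tau}R\big(\mathcal T'_{(i,u_i,a,\tau)}\big).\tag{1}$$
Indeed, the pointers $z[\emptyset;\tau]$ choose the values $i$ independently. The first steps that are then satisfied have distinct shapes, so their continuations use disjoint sets of pointers.

#### 4.1.1 YES Case

Choose the terms all of whose steps have the form $(i,u,a^*(u),\tau)$. There are $s_0$ of them. We show by induction on the depth that $R=0$ whenever the seeds are valid. Let $\tau=h(b^*(\omega))$ in the first seed. Then $h_i(a^*(u_i))=\tau$ for every $i$, so the factor for $\tau$ in (1) vanishes. Hence $\mathcal S$ is covered.

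#### 4.1.2 NO Case

Expectations over seeds are now over independent random valid seeds. We first analyze one level.

**Lemma 7** *Fix $\tau\in[m]$ and $p_1,\dots,p_m:U\times\Sigma\to[0,1]$. Let*
$$P=\frac1{m^2}\sum_i\mathrm E_u|p_i|(u),\qquad V=\frac1m\sum_i\ \prod_{a:\,h_i(a)=\tau}\big(1-p_i(u_i,a)\big).$$
*Then $\mathrm E[1-\sqrt V]\le(1+1300/m)\,P/2$.*

**Proof:** First fix $\omega,\xi_1,\dots,\xi_m$, leaving $h$ random. Let $t=m^{-2}\sum_i|p_i|(u_i)$, whose average over the fixed data is $P$. If $t\ge2$, then $1-\sqrt V\le t/2$. Suppose that $t<2$, and put
$$q_i(b)=1-\prod_{a:\,\pi_i(a)=b}\big(1-p_i(u_i,a)\big)\ \le\ \min\Big\{1,\sum_{a:\,\pi_i(a)=b}p_i(u_i,a)\Big\}.$$
Let $\chi_b$ indicate that $h(b)=\tau$. These indicators are independent with mean $1/m$, and $V=\frac1m\sum_i\prod_b(1-\chi_bq_i(b))$.

Let $\rho=m/(m-1)\le2$. We have $1-x\ge e^{-\rho x}$ on $[0,1/m]$. By convexity,
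$$\mu:=\mathrm E_hV\ \ge\ \frac1m\sum_ie^{-\rho|p_i|(u_i)/m}\ \ge\ e^{-\rho t}\ \ge\ e^{-4}.$$
Changing $\chi_b$ changes $V$ by at most $\frac1m\sum_iq_i(b)$. The Efron–Stein inequality gives
$$\mathrm{Var}_hV\le\frac1{m^3}\sum_b\Big(\sum_iq_i(b)\Big)^2\le\frac tm+K,\qquad K:=\frac1{m^3}\sum_{i\ne i'}\sum_bq_i(b)q_{i'}(b).$$
For $x\ge0$ we have $(x^2-1)^2\ge(x-1)^2$. Taking $x=\sqrt{V/\mu}$ and rearranging,
$$\sqrt V\ge\sqrt\mu+\frac{V-\mu}{2\sqrt\mu}-\frac{(V-\mu)^2}{2\mu^{3/2}}.$$
Since $1-\sqrt\mu\le\rho t/2$, it follows that
$$\mathrm E_h[1-\sqrt V]\le\frac{\rho t}2+\frac{e^6}2\Big(\frac tm+K\Big).\tag{2}$$
Define $K=0$ when $t\ge2$, so that (2) always holds.

It remains to bound the average of $K$. Let $p'_i$ equal $p_i$ at vertices with $|p_i|(u)\le2m^2$, and zero elsewhere. When $t<2$, the functions $p_i$ and $p_i'$ agree at $u_i$ for every $i$. The $\xi_i$ are independent, so the soundness of the game gives
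$$\mathrm EK\le\frac1{m^3}\sum_{i\ne i'}\langle Gp'_i,Gp'_{i'}\rangle\le\frac1{m^2}\sum_i\|Gp_i'\|^2\le2\zeta\sum_i\mathrm E_u|p_i|(u)=\frac{2P}m.$$
Averaging (2) yields the bound $(\rho+3e^6/m)P/2$, which implies the lemma. ∎

**Lemma 8** *For every depth $\ell$ and every $\mathcal T'\subseteq\mathcal T$,*
$$\mathrm E\big[1-R(\mathcal T')^{1/2^\ell}\big]\le\Big(\frac{1+1300/m}{2}\Big)^\ell\frac{|\mathcal T'|}{(m^2|U|)^\ell}.$$

**Proof:** At depth 0 this is an equality. For $\ell\ge1$, let $\theta=2^{-(\ell-1)}$ and fix all seeds except the first. For each $\tau$, let $V_\tau$ be the variable of Lemma 7 for the functions
$$p_i(u,a)=1-R\big(\mathcal T'_{(i,u,a,\tau)}\big)^\theta .$$
These functions do not depend on the first seed. By concavity of $x\mapsto x^\theta$, the $\theta$th power of the factor for $\tau$ in (1) is at least $V_\tau$. Hence
$$1-R(\mathcal T')^{\theta/2}\le1-\prod_\tau\sqrt{V_\tau}\le\sum_\tau\big(1-\sqrt{V_\tau}\big).$$
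By Lemma 7, the expectation of this over the first seed is at most
$$\frac{1+1300/m}{2}\cdot\frac1{m^2|U|}\sum_e\big(1-R(\mathcal T'_e)^\theta\big).$$
Average over the remaining seeds, apply the induction hypothesis, and use $\sum_e|\mathcal T'_e|=|\mathcal T'|$. ∎

We now set the parameters. Let $c_0\ge0$ be an absolute constant with $|\Sigma|\le m^{c_0}$, and put $c=1/(4c_0+8)$. Choose $m\in[L^{2c},2L^{2c})$ and $\ell=\lceil2\log L\rceil$. Then $Q=O(\sqrt L\log L)\le L^{2/3}$ for large $L$. Also,
$$\Lambda:=(1+1300/m)^\ell(\lambda+2)=\lambda+O(L^{1-2c}\log L)\le L-1.$$

Let $|\mathcal T'|\le(\lambda+2)s_0$, and put $\theta=2^{-\ell}\le L^{-2}$. Lemma 8 gives $\mathrm E[1-R^\theta]\le\theta\Lambda$. By Markov's inequality, $1-R^\theta\le\theta(\Lambda+1)$ with probability at least $1/(\Lambda+1)$. In that event, since $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$,
$$R\ge\big(1-\theta(\Lambda+1)\big)^{1/\theta}\ge e^{-\Lambda-2}.$$
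The uncovered part of $\mathcal S$ therefore has measure at least
$$m^{-\ell m|\Sigma|}\,\frac{e^{-\Lambda-2}}{\Lambda+1}\ \ge\ \exp\big(-\lambda-O(L^{1-2c}\log L)\big)\ \ge\ \exp\big(-L+L^{1-c}/2\big).$$
This proves Theorem 5.

## 5 Reduction from PHC-COVER to Approximate DNF Minimization

### 5.1 Masks

The masks are sparse random DNF formulas, in the spirit of Talagrand's [Tal96], whose sets of variables form a design as in [NW94].

Let $B=2^{20}$, and let $\beta\le1/4$ be a power of two. Let $A$ be a term of width $w$ in a family $\mathcal M$. A point satisfying $A$ is *critical for $A$* if, for all but at most $\beta w$ of the variables of $A$, flipping that variable gives a point that satisfies no term of $\mathcal M$.

**Lemma 9** *If $M=\beta2^w/16\ge1$, one can construct in time $2^{O(w)}$ a list of $2^w$ families, each consisting of $M$ terms of width $w$ over the same $Bw$ variables, such that:*

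1. *Any two of the $2^wM$ terms share at most $w/4$ variables.*
2. *For each term, at least half of the points satisfying it are critical for it within its family.*

**Proof:** Divide the variables into $w$ groups of size $B$. We use terms with one literal from each group, so a term is given by a vector of positions and a vector of signs. Draw $2M$ uniform, pairwise independent terms from a sample space of size $2^{O(w)}$. Two of them share more than $w/4$ variables with probability at most $2^wB^{-w/4}=2^{-4w}$. So some pair does with probability at most $2^{-2w}$.

Let the *defect* of a term be the probability that a random point of the term, with a random variable of the term flipped, satisfies another drawn term. Its expectation is at most $2M2^{-w}=\beta/8$. With probability at least $1/2$ the average defect is at most $\beta/4$, and then at least $M$ terms have defect at most $\beta/2$. Keeping $M$ of these gives one family with both properties, the second by Markov's inequality. We find it by searching the sample space.

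The other families are obtained by adding a fixed vector of $\mathbb Z_B^w$ to all position vectors. This permutes the variables, so it preserves property 2. Choose the translations one at a time. There are fewer than $2^{3w}$ pairs consisting of an old term and a new term, and each pair excludes at most a $2^{-4w}$ fraction of the translations. A suitable translation therefore exists at every stage. ∎

By property 1, a point critical for $A$ satisfies no other term of the same family. In particular, the critical sets of the terms in a family are disjoint.

### 5.2 Construction

Let $\beta$ be the largest power of two not exceeding $1/(40BQ)$, and put
$$\varepsilon^*=\frac{\eta}{3(\lambda+2)}\Big(\frac{\beta^2}{64B}\Big)^{Q+1}.$$
Since $Q\ge2$, we have $\varepsilon^*\ge\eta Q^{-CQ}/(\lambda+2)$ for an absolute $C$. Choose $w=O(D)$ so that
$$w\ge D,\qquad w\ge10\log(2\lambda s_0/\varepsilon^*),\qquad M:=\beta2^w/16\ge\lambda.$$
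Let $W=(QB+2)w$ and $M_0=\beta2^W/16$. The choice of $\beta$ gives
$$2\beta(Qw+W)\le w/10.\tag{3}$$

**Variables:** The input of $f$ is $(x,v_0,v_1,\dots,v_Q)$. Here $x\in\{0,1\}^D$, the block $v_0$ has $BW$ variables, and each other block has $Bw$ variables.

For each $j\in[Q]$, assign to the cells of $\mathcal P_j$ distinct families of Lemma 9 on the block $v_j$. The *family of block $j$ at $x$* is the one assigned to $\mathcal P_j(x)$. Block 0 has a single family, of $M_0$ terms of width $W$, which is used at every $x$. The terms of all these families are called *masks*, and each family is numbered.

**Function:** A block is *lit* if it satisfies a mask of its family at $x$. A term $T\in\mathcal T$ is *lit* if $x\in T$ and all blocks in $J(T)$ are lit. An input is *full* if $x\in\mathcal S$ and blocks $1,\dots,Q$ are all lit.

- On a full input, $f=1$ exactly when block 0 is lit.
- On any other input, $f=1$ exactly when some $T\in\mathcal T$ is lit.

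A *masked term* is a term $T\in\mathcal T$, together with a mask of block 0 and a mask from the family of $\mathcal P_j(T)$ for each $j\in J(T)$. By Definition 2, a masked term is determined by its $r+1$ masks. Set
$$s=s_0M^rM_0+2^{D+QBw}.$$
Since $M_0=M2^{(QB+1)w}\ge\lambda2^{D+QBw}$, we have
$$s\le(1+1/\lambda)\,s_0M^rM_0.\tag{4}$$
Also $d\le(B+1)W=O(D)$ and $s\ge2^{W/2}$. This gives the running time and the bound $d\le C\log s$.

### 5.3 YES Case

Take all masked terms built from a cover of size $s_0$, each viewed as a conjunction. Each implies $f$, because it makes both $T$ and block 0 lit. Together they cover every full input on which $f=1$.

Whether an input is full does not depend on $v_0$, and neither does the value of $f$ on inputs that are not full. The remaining ones of $f$ can thus be covered with at most one term for each setting of $(x,v_1,\dots,v_Q)$. The total is at most $s$.

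### 5.4 NO Case

Suppose that a DNF formula with at most $\lambda s$ terms has error at most $\varepsilon^*$. Delete its terms of width greater than $\log(\lambda s/\varepsilon^*)$. The resulting formula $H$ has error at most $2\varepsilon^*$. By (4) and the choice of $w$, its terms have width at most
$$rw+W+w/10.\tag{5}$$

A term of $H$ *reads* a mask if it contains at least a $1-2\beta$ fraction of the mask's literals. It *claims* a masked term if it reads all $r+1$ of its masks.

**Lemma 10** *Each term of $H$ claims at most one masked term. No term of $H$ reads a mask in each of the $Q+1$ blocks.*

**Proof:** By (3), reading masks in block 0 and in $r$ other blocks takes at least $rw+W-w/10$ literals. Any further mask shares variables with at most one of these masks, and shares at most a quarter of its variables. Reading it takes at least $(3/4-2\beta)w\ge w/2$ more literals, which contradicts (5). Both assertions follow, the second because $r<Q$. ∎

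Let $t=(t_0,\dots,t_Q)\in[M_0]\times[M]^Q$. For $T\in\mathcal T$, consider the masked term that uses mask number $t_j$ in block $j$, for each $j\in J(T)\cup\{0\}$. Let $\mathcal T_t$ be the set of $T$ for which this masked term is claimed by some term of $H$. By Lemma 10 and (4),
$$\mathrm E_t|\mathcal T_t|\le\frac{\lambda s}{M^rM_0}\le(\lambda+1)s_0.$$
So at least a $1/(\lambda+2)$ fraction of the vectors $t$ satisfy $|\mathcal T_t|\le(\lambda+2)s_0$.

Call an input *good* if, for one of these vectors $t$, the following two conditions hold.

- The point $x$ lies in $\mathcal S$ and is not covered by $\mathcal T_t$.
- For every $0\le j\le Q$, the block $v_j$ is critical for $A_j$, the mask numbered $t_j$ in its family at $x$.

Different vectors $t$ give disjoint sets of inputs. By Lemma 9 and the hypothesis of the NO case, the good inputs have measure at least
$$\frac{\eta}{\lambda+2}\Big(\frac\beta{32}\Big)^{Q+1}.\tag{6}$$
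Every good input is full and has $f=1$.

Perturb an input as follows. Independently in each of the $Q+1$ blocks, do nothing with probability $1/2$, and otherwise flip one uniformly random variable. This preserves the uniform distribution.

**Lemma 11** *The perturbation takes any good input to an error of $H$ with probability at least $(\beta/2B)^{Q+1}$.*

**Proof:** If $H=0$ at the input, it suffices to do nothing in every block. Otherwise let $Z$ be a satisfied term of $H$, and let $I$ be the set of blocks $j$ in which $Z$ reads $A_j$.

For $j\notin I$, the term $Z$ omits more than a $2\beta$ fraction of the literals of $A_j$. Since the input satisfies both $Z$ and $A_j$, the term $Z$ does not mention those variables at all. By criticality, with probability at least $\beta/2B$ the perturbation of block $j$ flips one of them and leaves the block unlit. We then say that it *switches off* the block.

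If $0\notin I$, switch off block 0 and leave the other blocks alone. The input remains full, so $f=0$, while $Z$ is still satisfied.

If $0\in I$, switch off all blocks outside $I$ and leave the others alone. By Lemma 10 there is at least one such block, so the new input is not full. A lit term $T$ would have $x\in T$ and $J(T)\subseteq I$. Then $Z$ would claim the masked term of $T$ specified by $t$, giving $T\in\mathcal T_t$. This is impossible because $\mathcal T_t$ does not cover $x$. So again $f=0$ while $Z$ is satisfied.

In each case, the required event in each block has probability at least $\beta/2B$. ∎

By (6) and Lemma 11, the error of $H$ is at least $3\varepsilon^*$. This contradiction proves Theorem 6.

## 6 Conclusion

Unless P = NP, the best error that can be guaranteed in polynomial time with $\lambda s$ terms, given the truth table of an $s$-term DNF formula, is $e^{-(1+o(1))\lambda}$ as the constant $\lambda$ grows. We do not determine the exact value for a fixed $\lambda$. For $\lambda=1$, the better of the greedy formula and the constant 1 has error at most $1/(e+1)$. Is this optimal?

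Our hardness result is for small constant error and restricts the size of the hypothesis. It does not settle the question of [KS08] on weak learning with queries under arbitrary distributions.

## A Proof of Theorem 4

We first construct a PCP in which the random strings that query any given proof symbol form a single subcube. Related but different restrictions on queries appear in [BV14, BHPT20]. The ingredients are routing, as in [PS94, DM11], and the recursive use of amplification and composition, as in [DR06]. Our task is to carry out each of them with subcubes.

We use two published theorems. Distances are relative Hamming distances, and the distance to the empty set is 1.

**Theorem 12** ([Din07, Section 9]; see also [BGH+06, DR06]) *A Boolean circuit $\phi$ can be transformed in polynomial time into a list of two-variable constraints, on its input bits and on auxiliary variables over a fixed alphabet, with the following properties. Every input accepted by $\phi$ extends to an assignment satisfying all the constraints. An assignment whose input part has distance $\delta$ from $\phi^{-1}(1)$ violates an $\Omega(\delta)$ fraction of them.*

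**Theorem 13** ([DS14b], in the form of [DG19, Theorem 2.5]) *Let $X,Y$ be finite and let $F:X^t\to Y^t$. Choose $A\subseteq[t]$ by including each index independently with probability $3/4$, and choose $x,x'\in X^t$ uniformly subject to $x_A=x'_A$. If $\Pr[F(x)_A\ne F(x')_A]\le\delta$, then there are $f_1,\dots,f_t:X\to Y$ such that $F(x)=(f_1(x_1),\dots,f_t(x_t))$ with probability $1-O(\delta)$.*

The implied constants in both theorems are absolute.

### A.1 Subcube Testers

Let $\mathbb A=\{0,1\}^6$. Let $\phi$ be a circuit of size at most $n$ with inputs in $\mathbb A^N$, where $N\le n$ is a power of two. Circuit size includes the input bits.

**Definition 3** *A tester for $\phi$ consists of a cube $X$, partitions $\mathcal P_1,\dots,\mathcal P_k$ of $X$ into subcubes, and a decision circuit $C_x$ for each $x\in X$. A proof has one table for each partition, giving each cell an answer of a prescribed length. It is accepted at $x$ if $C_x$ accepts the answers at $\mathcal P_1(x),\dots,\mathcal P_k(x)$.*

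*The cells of $\mathcal P_1$ have equal size, are indexed by $J\times[N]$ for some set $J$, and have answers in $\mathbb A$. The first table is thus a list of words $W_j\in\mathbb A^N$, $j\in J$. We require:*

1. *(Completeness) If $\phi(W)=1$, some proof with all $W_j=W$ is accepted everywhere.*
2. *(Soundness with loss $\alpha\ge1$) If a proof is rejected with probability $\delta$, then $\mathrm E_j\,\mathrm{dist}(W_j,\phi^{-1}(1))\le\alpha\delta$.*

The *dimension* of the tester is that of $X$. Its *complexity* is the maximum of $k$, $\alpha$ and the decision circuit size. In all our constructions the cube, the partitions and the answer lengths depend only on $N$ and $n$. Only the decision circuits depend on $\phi$.

**Lemma 14 (Routing)** *There is an absolute $c_1$ such that, for every $r\ge1$, one can construct in time $\mathrm{poly}(n,r)$ a tester with dimension at most $c_1\log n$, with $r+2$ partitions, loss $O(r)$ and decision circuits of size $O(r^2n^{c_1/r})$.*

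**Proof:** Apply Theorem 12. Repeat the constraints as evenly as possible until their number is a power of two $M=\mathrm{poly}(n)$ depending only on $n$. Let $X=[N]\times[M]$. The first partition is by the coordinate in $[N]$, so its table is a single word $W$.

Give the point $(i,e)$ eight *slots*, for the six bits of the $i$th input symbol and the two variables of constraint $e$. Link the slots of each variable by a constant degree expander. The links induce a bounded degree graph on $X$, which we split into a constant number of matchings. Regard each matching as a permutation $g$ of $X$.

Divide the coordinates of $X$ into $r$ nearly equal blocks. A *line* is a subcube with one block free and the others fixed. Every permutation $g$ factors as $g_1\circ\cdots\circ g_{2r-1}$, where each $g_l$ changes only one block. This is the usual Beneš factorization. Edge coloring a regular bipartite multigraph writes a permutation of $Y\times Y'$ as three permutations that change only $Y$, only $Y'$ and only $Y$ respectively, and one recurses on $Y'$.

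The second partition is into points. Its answer at $x$ contains values $Z(x)$ for the slots of $x$. It also contains values $Z_{g,l}(x)$, for all $g$ and $1\le l\le 2r-1$, which are meant to satisfy $Z_{g,l}=Z_{g,l-1}\circ g_l$ with $Z_{g,0}=Z$. The last $r$ partitions are into lines, one for each block. The answer for a line lists the answers of its points. At $x=(i,e)$ the tester checks that:

1. Each of the $r$ line answers agrees at $x$ with the point answer.
2. Each $Z_{g,l}(x)$ equals the value of $Z_{g,l-1}$ at $g_l(x)$ reported by the appropriate line through $x$.
3. $Z(x)$ agrees with $W(i)$, satisfies constraint $e$, and gives equal values to linked slots. The slots of $g(x)$ are read from $Z_{g,2r-1}(x)$.

Completeness and the size bounds follow from the construction. Suppose that a proof is rejected with probability $\delta$. If both $x$ and $g_l(x)$ are accepted, then $Z_{g,l}(x)=Z_{g,l-1}(g_l(x))$. Since the $g_l$ are permutations, $Z_{g,2r-1}$ differs from $Z\circ g$ on at most a $4r\delta$ fraction of $X$. Hence $O(r\delta|X|)$ links join unequal values.

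By expansion, $O(r\delta|X|)$ slots differ from the plurality value of their variable. The plurality assignment therefore violates an $O(r\delta)$ fraction of the constraints, and its input part is $O(r\delta)$-close to $W$. Theorem 12 gives $\mathrm{dist}(W,\phi^{-1}(1))=O(r\delta)$. ∎

**Lemma 15 (Amplification)** *A tester with dimension $D$, $k$ partitions, loss $\alpha$ and decision size $\sigma$ can be converted into one with seven partitions, loss bounded by an absolute constant, dimension $O(k\alpha(D+k))$ and decision size $O(k\alpha\sigma)$.*

**Proof:** Add trivial partitions to make $k$ a power of two. We first merge the tables into three, on the cube $X'=X\times[k]$. At $(x,i)$ they are indexed by $\mathcal P_1(x)$, by $x$, and by $(i,\mathcal P_i(x))$. The second table supplies all $k$ answers. The tester checks that $C_x$ accepts them, and that entries 1 and $i$ agree with the other two tables. The first and third tables define a proof for the original tester. If that proof is rejected at $x$, then some $(x,i)$ is rejected. So the merged tester has loss $k\alpha$.

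Let $t$ be the least power of two with $t\ge k\alpha$. The new random string consists of $x_1,\dots,x_t\in X'$, a string of $2t$ bits that selects $A$ as in Theorem 13, and an index $l^*\in[t]$. For each of the three merged partitions $\mathcal P$ there are two tables.

- $F_{\mathcal P}$ is indexed by $(\mathcal P(x_l))_{l\in[t]}$ and supplies $t$ answers.
- $F'_{\mathcal P}$ is indexed by the $2t$ bits and $(\mathcal P(x_l))_{l\in A}$, and supplies answers for $l\in A$, padded to a fixed length.

The new first table is indexed by $l^*$ and the cell of $x_{l^*}$ in the first merged partition. Thus $J$ is replaced by $[t]\times J$. All these cells are subcubes.

The tester checks that each $F_{\mathcal P}$ agrees with $F'_{\mathcal P}$ on $A$, and that the answers of the tables $F_{\mathcal P}$ pass all $t$ merged tests. It also checks that the new first table agrees with the corresponding answer in coordinate $l^*$. Completeness is immediate.

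Let the rejection probability be $\delta$. Viewed as a function on $(X')^t$, each $F_{\mathcal P}$ fails the test of Theorem 13 with probability at most $2\delta$. It therefore equals a product $(f_1,\dots,f_t)$ with probability $1-O(\delta)$. We may take each $f_l$ to be constant on the cells of $\mathcal P$. Indeed, replacing its values on each cell by its value at a random point of the cell, independently for each $l$, preserves the expected agreement.

We obtain $t$ proofs for the merged tester, whose rejection probabilities satisfy $\prod_l(1-\delta_l)\ge1-O(\delta)$. We may assume that $\delta$ is below a small absolute constant, since distances are at most 1. Then $\sum_l\delta_l=O(\delta)$. The first tables of these proofs have average distance at most $(k\alpha/t)\sum_l\delta_l=O(\delta)$ from $\phi^{-1}(1)$. By the last check, the new first table is $O(\delta)$-close to them. ∎

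**Lemma 16 (Composition)** *Consider a tester produced by Lemma 15, with dimension $D$ and decision size $\sigma$. There is $n'=\sigma^{O(1)}$ such that, if circuits of size $n'$ have testers of dimension $D'$ and complexity $\sigma'$, then $\phi$ has a tester of dimension $D+D'$ and complexity $O(\sigma')$. The implied constants are absolute.*

**Proof:** Encode the answers of tables $2,\dots,7$ with an explicit binary linear code of constant relative distance, whose length $N'=\sigma^{O(1)}$ is a power of two. View a word in $\mathbb A^{N'}$ as six binary rows. For $x\in X$ and $a\in\mathbb A$, let $\phi_{x,a}$ accept a word if its rows encode six answers that $C_x$ accepts together with first answer $a$. These circuits have size at most $n'=\sigma^{O(1)}$. Their testers share a cube $X'$, partitions $\mathcal P'_i$ and an index set $J'$.

On $X\times X'$ use the following tables. The first is the old first table, indexed by $\mathcal P_1(x)$. For $2\le i\le7$ there is a one-bit table indexed by $(\mathcal P_i(x),\mathcal P_1'(x'))$. For each $i\ge2$ there is a table indexed by $(x,\mathcal P'_i(x'))$.

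At $(x,x')$, read $a$ from the first table and run the tester of $\phi_{x,a}$ at $x'$, using the six bits as its first answer. There are only 64 values of $a$, so the decision size is $O(\sigma')$. Completeness is immediate.

For soundness, fix $j'\in J'$. Each cell of $\mathcal P_2,\dots,\mathcal P_7$ then has a row of $N'$ bits, which we decode to a nearest codeword. Together with the first table, this gives a proof $\Pi_{j'}$ for the outer tester. If $\Pi_{j'}$ is rejected at $x$, every word accepted by $\phi_{x,a}$ differs from the decoded word in some row. The six rows are then at least half the code distance from $\phi_{x,a}^{-1}(1)$.

By the soundness of the inner testers, the composed rejection probability is at least $\Omega(1/\sigma')\cdot\mathrm E_{j'}\Pr_x[\Pi_{j'}\text{ is rejected at }x]$. All the $\Pi_{j'}$ have the same first table, and the outer loss is an absolute constant. The composed loss is therefore $O(\sigma')$. ∎

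### A.2 Construction of the PCP

**Theorem 17** *Testers of dimension $O(\log n)$, and of complexity at most an absolute constant $\sigma_0$, can be constructed in polynomial time.*

**Proof:** Take any tester of complexity $\sigma\ge2$. Amplify it, and compose it with the tester of Lemma 14 for $r=\lceil\log n'\rceil$. The complexity becomes $O(\log^2\sigma)$, and the dimension grows by a factor bounded in terms of $\sigma$. Choose $\sigma_0$ so that the new complexity is at most $\sigma/2$ whenever $\sigma>\sigma_0$. Repeating the operation reduces the complexity to at most $\sigma_0$, and multiplies the dimension by at most some integer $K(\sigma)\ge1$. We call this *normalization*.

We now recurse on $n$. Apply Lemma 14 with a constant $r$, and amplify. The dimension is $O_r(\log n)$ and the decision size is $O_r(n^{c_1/r})$. Thus in Lemma 16 we have $n'\le n^{c_2/r}$ for all $n\ge n_0(r)$, where $c_2$ is an absolute integer.

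Compose with recursively constructed testers for size $n'$. The resulting complexity is at most $\sigma_1=O(\sigma_0)$, which does not depend on $r$. After normalization, the dimension satisfies
$$D(n)\le K(\sigma_1)\big(O_r(\log n)+D(n')\big).$$
Take $r=2c_2K(\sigma_1)$, so that $K(\sigma_1)\log n'\le\frac12\log n$. For $n<n_0(r)$, normalize the tester of Lemma 14 directly. Induction gives $D(n)=O(\log n)$.

The construction does polynomial work and makes $n^{O(1)}$ recursive calls of size at most $\sqrt n$. Its total running time is therefore polynomial. ∎

### A.3 Construction of the Game

Apply Theorem 17 to a circuit that evaluates the given 3SAT formula. Add partitions with a single cell and an empty answer, so that there is at least one of them and the number $k$ of partitions is a power of two. If the formula is unsatisfiable, every proof is rejected with probability at least $1/\sigma_0$.

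**The basic game.** Let $\Omega=X\times[k]$ and $\Xi=\{0,1\}$. A label is a $k$-tuple $a$ of answers, and $\Gamma$ consists of the possible answers and a symbol $\bot$. Let $\omega=(x,j)$.

- If $\xi=0$, the vertex is specified by $\xi$ and $x$. The projection of $a$ is $a_j$ if $C_x$ accepts $a$, and $\bot$ otherwise.
- If $\xi=1$, the vertex is specified by $\xi$, $j$ and $\mathcal P_j(x)$. The projection of $a$ is $a_j$.

The vertices are subcubes. For the moment their sizes differ, and $\mathrm E_u$ weights them by measure. A proof that is accepted everywhere gives the labelings required in the YES case.

In the NO case, fix $p\ge0$. Let $F=|p|(u(\omega,0))$ and $F'=|p|(u(\omega,1))$. Label the vertices independently, with probabilities proportional to $p(u,\cdot)$, and arbitrarily where $|p|(u)=0$. Let $\gamma(\omega)$ be the probability that the two projections at $\omega$ agree.

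The labels of the vertices with $\xi=1$ define a proof. If it is rejected at $x$, the projections disagree at $(x,j)$ for some $j$. Hence $\mathrm E[1-\gamma]\ge1/(k\sigma_0)$.

We have $\mathrm E_u|p|(u)^2=\frac12\mathrm E[F^2+F'^2]$ and $\|Gp\|^2\le\frac14\mathrm E[F^2+F'^2+2\gamma FF']$. Therefore
$$\mathrm E_u|p|(u)^2-\|Gp\|^2\ \ge\ \Delta:=\tfrac14\mathrm E[F^2+F'^2-2\gamma FF'].$$
The expression inside the last expectation is at least $(F-F')^2$, and also at least $(1-\gamma)F^2$.

Let $\nu$ be the value of $|p|$ at the vertex of one of the single-cell partitions. Since $F$ depends only on $x$,
$$\mathrm E(F-\nu)^2\le k\,\mathrm E(F-F')^2\le4k\Delta.$$
It follows that
$$\frac{\nu^2}{k\sigma_0}\le\nu^2\,\mathrm E[1-\gamma]\le2\,\mathrm E[(1-\gamma)F^2]+2\,\mathrm E(F-\nu)^2\le8(k+1)\Delta.$$
Thus $\nu^2$, $\mathrm EF^2$ and $\mathrm EF'^2$ are all $O(\Delta)$. Consequently, for an absolute $\zeta_0<1$,
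$$\|Gp\|^2\le\zeta_0\,\mathrm E_u|p|(u)^2.\tag{7}$$

**Equal sizes.** Append $\dim\Omega$ bits to $\xi$, and split each vertex on enough of them that all pieces have the same size. The projections ignore the new bits. Averaging $p$ over the pieces of each old vertex leaves $Gp$ unchanged and does not increase $\mathrm E_u|p|(u)^2$. So (7) continues to hold.

**Repetition.** The product of two games has the product cubes, vertices, labels and projections. It is again an instance of SUBCUBE-GAME, and the YES case is preserved. As in [DS14a], the constants in (7) multiply. To see this, suppose that $G_1$ and $G_2$ satisfy (7) with constants $\zeta_1$ and $\zeta_2$. For each fixed $(\omega_2,b_2)$, apply the inequality for $G_1$ to the function $(u_1,a_1)\mapsto(G_2\,p(u_1,a_1,\cdot))(\omega_2,b_2)$. Summing over $b_2$ and averaging over $\omega_2$ gives
$$\|(G_1\otimes G_2)p\|^2\le\zeta_1\,\mathrm E_{u_1}\Big\|G_2\sum_{a_1}p(u_1,a_1,\cdot)\Big\|^2\le\zeta_1\zeta_2\,\mathrm E_{u_1,u_2}|p|(u_1,u_2)^2.$$
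A product of $O(\log(1/\zeta))$ copies therefore has soundness $\zeta$, label sets of size $\zeta^{-O(1)}$ and dimension $O(\log n)$. This proves Theorem 4. ∎
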